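# Universal Consistency of 0/1 Deep Neural Networks via the Minimal $\ell_{2,0}$ Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 0/1 deep neural network (DNN) uses the step function as its activation. The training model of Zhang, Zhou, Li and Xiu adds to the training error an $\ell_{2,0}$ penalty, which charges a price $\lambda$ for each neuron in use. We determine exactly which prices make this model learn. With two classes, $N$ samples, $d$ features and at least two hidden layers, it is universally consistent if and only if $\lambda_N\to0$ and

$$
N\lambda_N\to\infty\ \ (d=1),\qquad \liminf\lambda_N\sqrt N\ge\frac1{2\sqrt\pi}\ \ (d=2),\qquad \liminf\lambda_N\sqrt{\frac N{\ln N}}\ge\frac14\ \ (d\ge3).
$$

With one hidden layer the condition is unchanged for $d=1$ and becomes $N\lambda_N/\ln N\to\infty$ for $d\ge2$. The lower bounds come from networks that fit label noise with very few neurons. For $d\ge3$ and uniform inputs with noisy labels, we also compute the limiting size, training error and test error of deep networks. They show that overfitting begins with a jump.

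## I. Introduction

A step neuron ignores the scale of its weights. Weight decay therefore cannot restrict the classifiers that a network of such neurons computes, and complexity must be controlled in another way. Zhang, Zhou, Li and Xiu [1] use $\ell_{2,0}$-regularization, which lets the optimization choose the widths, and they list protection against overfitting among its benefits. In this paper, we ask how large the penalty must be to give that protection.

### A. The $\ell_{2,0}$-regularized model

Fix $d\ge1$ and $h\ge2$, and consider networks with $h-1$ hidden layers and weights $\mathcal W=\{\mathbf W_1,\dots,\mathbf W_h\}$. The hidden widths are free. An input is $\mathbf x=(\mathbf z,1)$ with $\mathbf z\in\mathbb R^d$, where the constant coordinate provides biases. There are two classes, coded by one-hot vectors $\mathbf y_s$. The model of [1] minimizes

$$
\begin{aligned}
J_N(\mathcal W)&:=\frac1{2N}\sum_{s=1}^N\|\mathbf y_s-\widetilde{\mathbf y}_s\|^2+\sum_{i=1}^h\Big(\lambda_N\|\mathbf W_i\|_{2,0}+\frac{\gamma_N}2\|\mathbf W_i\|^2\Big),\\
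\widetilde{\mathbf y}_s&:=(\mathbf W_h(\cdots(\mathbf W_1\mathbf x_s)_{0/1}\cdots)_{0/1})_{\rm hdmx}.
\end{aligned}\tag{1}
$$

Here $(\cdot)_{0/1}$ indicates the positive entries of a vector, $(\cdot)_{\rm hdmx}$ indicates its maximal entries, and $\|\cdot\|_{2,0}$ is the number of nonzero columns. The parameters $\lambda_N>0$ and $\gamma_N\ge0$ are deterministic. The samples are the first $N$ terms of an i.i.d. sequence.

### B. Prior Arts

**a) Consistency and minimal penalties.** Faragó and Lugosi [2] proved that minimizing the training error over one hidden layer of $k$ neurons is universally consistent when $k\to\infty$ and $k\ln N/N\to0$; see also [3, Ch. 30]. For deeper networks, structural risk minimization [4] and the counting bound of Baum and Haussler [5] give sufficient penalties. These results do not say when a smaller penalty fails.

Birgé and Massart [6] found minimal penalties, and the accompanying jump in model size, in Gaussian regression. The survey [7] and its discussion [8] record the lack of comparable results for the 0–1 loss.

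Overfitting of shortest interpolating programs is analyzed in [9], and that of smallest interpolating networks with binary weights in [10]. Closest to our question, Zhu and Srebro [11] describe the regularization path of a minimum description length rule in the worst case over priors. Their lower bounds may choose the prior, whereas ours must hold for the given architecture.

**b) Capacity of threshold networks.** Improving on Vershynin [12], Rajput et al. [13] memorize $N$ points that are $\delta$-separated with $O((\delta^{-1}+\sqrt N)\log^2N)$ neurons. The bottleneck created by the first layer is studied in [14], [15]. For functions on the whole Boolean cube, where $N=2^n$, the order $\sqrt{N/\log N}$ goes back to Nechiporuk [16] and Lupanov [17]. Lupanov also found the sharp constant for circuits with arbitrary wiring.

We borrow two ideas from this literature. The first is to store information in a permutation encoded by the weights, as in [16], [17] and the VC-dimension bounds of Maass [18] and Sakurai [19]. The second is to use lossy source codes in circuit synthesis, as in Pippenger [20].

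### C. Motivation and contributions

The penalty in (1) is linear in the number of neurons, while the amount of noise that a network can fit is not. The balance between the two depends on the dimension and the depth. To our knowledge, it has not been determined before. We make three contributions.

- **C1)** We give a necessary and sufficient condition for universal consistency of (1) in every dimension and at every depth (Theorem 1). The constants are exact and the boundary cases are settled.
- **C2)** We construct networks that match the upper bounds. For $d\ge3$, two hidden layers of nearly equal width attain the counting bound, including its constant, at every level of training error. For $d=2$, counting gives the wrong constant. The right one is attained by tangents to a parabola.
- **C3)** For deep networks with $d\ge3$, uniform inputs and independent label noise, we find the limit of the regularization path (Theorem 2).

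### D. Organization and notation

Section II rewrites (1) as a penalized classification error. Section III bounds, from both sides, how much noise a given number of neurons can fit. Section IV states the main theorems and Section V concludes. All proofs are in the Appendix.

We write $[n]:=\{1,\dots,n\}$. The binary entropy $H$ and the divergence $\mathrm{KL}$ use natural logarithms. The Poisson law with mean $\nu$ is $\mathrm{Poi}(\nu)$, and "a.s." means almost surely.

## II. Model Reformulation

### A. A penalized classification error

Recode the labels as $y=\pm1$. Let $f_{\mathcal W}(\mathbf z)\in\{-1,0,1\}$ be the sign of the difference of the two output scores, so that $0$ stands for a tie. Then $\frac12\|\mathbf y-\widetilde{\mathbf y}\|^2=\frac12(1-yf_{\mathcal W}(\mathbf z))$. Define the training error, test error and size by

$$
R_N(\mathcal W):=\frac1N\sum_{s=1}^N\frac{1-y_sf_{\mathcal W}(\mathbf z_s)}2,\qquad R(\mathcal W):=\mathbb E\,\frac{1-yf_{\mathcal W}(\mathbf z)}2,\qquad|\mathcal W|:=\sum_{i=1}^h\|\mathbf W_i\|_{2,0}.
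$$

The size counts the hidden neurons and input coordinates that have a nonzero outgoing weight. With $r(\mathbf z):=\mathbb E[y\mid\mathbf z]$, the Bayes error is $R^*=(1-\mathbb E|r|)/2$.

Multiplying all weights by a positive number changes neither $f_{\mathcal W}$ nor $|\mathcal W|$. Hence

$$
J_N^*:=\inf J_N=\min_{\mathcal W}\{R_N(\mathcal W)+\lambda_N|\mathcal W|\}\le\tfrac12, \tag{2}
$$

where the inequality comes from $\mathcal W=0$. The same scaling shows that no nonzero network minimizes (1) when $\gamma_N>0$. We therefore allow a vanishing optimality gap.

**Definition 1.** Networks $\mathcal W^N$ form a *solution sequence* if $J_N(\mathcal W^N)-J_N^*\to0$. Model (1) is *universally consistent* if, for every distribution of $(\mathbf z,y)$, a.s. every solution sequence satisfies $R(\mathcal W^N)\to R^*$.

**Lemma 1.** *A.s., $J_N^*-\mathbb EJ_N^*\to0$. If $\lambda_N\to0$, then $\limsup J_N^*\le R^*$ a.s.*

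### B. Induced regimes

The analysis splits into four regimes. Each has a critical size $\sigma_N$ and a critical constant $\kappa^*$.

| Regime | Dimension and depth | $\sigma_N$ | $\kappa^*$ |
|---|---|---|---|
| (i) | $d=1,\ h\ge2$ | $N$ | $\infty$ |
| (ii) | $d\ge2,\ h=2$ | $N/\ln N$ | $\infty$ |
| (iii) | $d=2,\ h\ge3$ | $\sqrt N$ | $1/(2\sqrt\pi)$ |
| (iv) | $d\ge3,\ h\ge3$ | $\sqrt{N/\ln N}$ | $1/4$ |

For lower bounds we use the distribution $\mathsf P_{\mu,p}$. Under it, $\mathbf z\sim\mu$ and, independently, $y=-1$ with probability $p<1/2$. We write $\mathsf P_p$ when $\mu$ is uniform on $[0,1]^d$. Under $\mathsf P_{\mu,p}$ we have $R^*=p$ and

$$
R(\mathcal W)=p+(1-2p)\,\mathbb E\,\frac{1-f_{\mathcal W}(\mathbf z)}2. \tag{3}
$$

## III. Fitting Noise with Few Neurons

### A. Upper bounds

Let $\widehat Q_{\mathcal W}$ and $Q_{\mathcal W}$ be the empirical and true laws of $(y,f_{\mathcal W}(\mathbf z))$. Set $\Gamma(\alpha):=(d+3)\alpha$, $\alpha^2$ and $\alpha^2/8$ in regimes (ii), (iii) and (iv), respectively.

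**Lemma 2.** *Fix a distribution. In regimes (ii)–(iv), the following statements hold a.s., for all networks $\mathcal W^N$ and along all subsequences.*

*a) If $|\mathcal W^N|/\sigma_N\to\alpha<\infty$, $\widehat Q_{\mathcal W^N}\to\widehat Q$ and $Q_{\mathcal W^N}\to Q$, then $\mathrm{KL}(\widehat Q\|Q)\le\Gamma(\alpha)$.*

*b) Under $\mathsf P_{\mu,p}$, if $|\mathcal W^N|=O(\sigma_N)$ and $R(\mathcal W^N)\to p$, then $R_N(\mathcal W^N)\to p$.*

*In regime (i), $\sup_{|\mathcal W|\le n_N}|R_N-R|\to0$ a.s. for each deterministic sequence $n_N=o(N)$.*

Part b) says that networks of critical size cannot overfit without harming the test error. Part a) is sharp in regime (iv). In the plane we need a finer estimate.

**Lemma 3.** *Let $d=2$ and fix a distribution. A.s., whenever $|\mathcal W^N|/\sqrt N\to\alpha\in(0,\infty)$ along a subsequence, we have along it*

$$
\liminf R_N(\mathcal W^N)>R^*-\frac{\alpha}{2\sqrt\pi}.
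$$

The strict inequality is what settles the boundary case of regime (iii).

### B. Storing a table in one layer

Let a region $\Omega$ be divided into *blocks* $\Omega_{ij}$, with row $i\in[a]$ and position $j\in[b]$. Let each point of $\Omega$ also have a *slot* $t\in[T]$. We say that a first layer *addresses* $\Omega$ if, up to a null set of inputs, the linear span of its outputs has two properties:

- It contains a function $G$ with $G=0$ on $\Omega$ and $G\le-1$ elsewhere.
- Restricted to $\Omega$, it contains $j$, every function of $i$, and every function of $t$.

**Lemma 4.** *Suppose the first layer addresses $\Omega$. Let $c_{ij}\in\{0,1\}^T$ be i.i.d. random words taking at most $L$ values. Then there are at most $b+L$ second-layer neurons, depending on the words, whose sum vanishes off $\Omega$ and equals*

$$
j-1+c'_{ij}(t)\quad\text{on }\Omega_{ij}.
$$

*Here $c'_{ij}\in\{0,1\}^T$, and the expected number of blocks with $c'_{ij}\ne c_{ij}$ is at most $a\sqrt{bL}$.*

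**Remark 1.** Isolating a position $j$ would take two neurons, and the constant in regime (iv) would be lost. Lemma 4 uses one neuron and lets it keep firing at all later positions. These unwanted firings add up to $j-1$, which does not depend on the data and is cheap to subtract.

### C. Lower bounds

For $0\le D\le p\le1/2$, put

$$
\alpha_p(D):=\sqrt{8\,(H(p)-H(D))}.
$$

**Lemma 5.** *Consider regime (iv) under $\mathsf P_p$. Let $0\le D<p$ and $\alpha>\alpha_p(D)$. There are data-dependent networks with $|\mathcal W^N|\le(\alpha+o(1))\sigma_N$ and $\limsup\mathbb ER_N(\mathcal W^N)\le D$.*

The next result says that below the critical price, fitting noise is worth its cost.

**Lemma 6.** *In regimes (ii)–(iv), suppose that $\lambda_N\sigma_N\to\kappa\in(0,\kappa^*)$ along a subsequence. There are a law $\mu$ with a density and $p\in(0,1/2)$ such that $\limsup\mathbb EJ_N^*<p$ under $\mathsf P_{\mu,p}$ along that subsequence.*

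## IV. Universal Consistency

### A. The minimal penalty

**Theorem 1.** *For any $\gamma_N\ge0$, model (1) is universally consistent if and only if*

$$
\lambda_N\to0\qquad\text{and}\qquad\liminf_{N\to\infty}\lambda_N\sigma_N\ge\kappa^*. \tag{4}
$$

*More precisely:*

*a) Condition (4) implies universal consistency.*

*b) Suppose $\lambda_N\sigma_N\to\kappa\in(0,\kappa^*)$ along a subsequence. Then under some $\mathsf P_{\mu,p}$ with $\mu$ having a density, a.s. every solution sequence satisfies $\liminf R(\mathcal W^N)>R^*$ along that subsequence.*

*c) If $\liminf\lambda_N\sigma_N=0$ or $\limsup\lambda_N>0$, the model is not universally consistent.*

**Remark 2.** Parts a) and b) cover all solution sequences, including the exact minimizers of (2) after rescaling. So the constants $1/4$ and $1/(2\sqrt\pi)$ do not come from the tolerance in Definition 1. When $\liminf\lambda_N\sigma_N=0$, we prove only that some solution sequence fails.

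For $d\ge2$, a second hidden layer raises the minimal price from about $N^{-1}$ to about $N^{-1/2}$, up to logarithms. Further layers do not change it, and neither do features beyond the third.

### B. The regularization path

**Theorem 2.** *Consider regime (iv) under $\mathsf P_p$ with $0<p<1/2$, and let $\lambda_N\sigma_N\to\kappa\in(0,\infty)$. The following statements hold a.s.*

*a) The optimal value converges:*

$$
J_N^*\to J(\kappa):=\min_{0\le D\le p}\{D+\kappa\,\alpha_p(D)\}. \tag{5}
$$

*b) For every solution sequence, each limit point of $(R_N(\mathcal W^N),\,|\mathcal W^N|/\sigma_N,\,R(\mathcal W^N))$ has the form*

$$
\Big(D,\ \ \alpha_p(D),\ \ p+\frac{(1-2p)(p-D)}{1-2D}\Big),
$$

*where $D$ is a minimizer in (5).*

*c) Let $\kappa_p:=\sup_{0\le D<p}(p-D)/\alpha_p(D)$. If $\kappa>\kappa_p$, the only minimizer is $D=p$. If $\kappa<\kappa_p$, every minimizer satisfies $p-D\ge8\kappa^2\ln\frac{1-p}p$.*

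Thus the excess test error does not vanish as $\kappa\uparrow\kappa_p$. For $p=0.1$ the formulas give $\kappa_p\approx0.062$. As $\kappa$ falls through this value, the training error drops from $0.1$ to about $0.002$ and the test error rises from $0.1$ to about $0.179$.

## V. Conclusion

We have characterized the $\ell_{2,0}$ penalties that make 0/1 DNNs universally consistent. In three or more dimensions, the penalty suggested by counting networks is necessary with its exact constant once there are two hidden layers. In the plane, the limit is set instead by the cells of a line arrangement.

Our results concern nearly global solutions, two classes and a fixed dimension. They make no claim about the iterates of the block coordinate descent method of [1]. That question and the extension to more classes remain open here.

## Appendix: Proofs of All Results

We use the following conventions and standard facts.

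- One constant neuron per hidden layer supplies biases. Since $(v)_{0/1}=v$ for $v\in\{0,1\}$, a neuron can be copied to the next layer. Hence a shallower network with values $\pm1$ extends to depth $h$ at an additional size $O(1)$.
- A *Poisson sample* consists of the first $N'$ data points, where $N'\sim\mathrm{Poi}(N)$ is independent of the data. Passing to it changes the total loss of every network by at most $|N'-N|$, and $\mathbb E|N'-N|\le\sqrt N$.
- McDiarmid's inequality [3, Ch. 9] states the following. If changing one of $N$ independent variables changes $X$ by at most $c$, then $\mathbb P(X-\mathbb EX\ge u)\le\exp(-2u^2/(Nc^2))$ for $u>0$.
- Events that quantify over networks for a given $N$ are projections of Borel sets. They are measurable after completing the probability space.

### A. Proof of Lemma 1

Changing one sample changes $J_N^*$ by at most $1/N$. McDiarmid's inequality and the Borel–Cantelli lemma give the first claim.

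Let $\mu$ be the law of $\mathbf z$. Trigonometric polynomials are dense in $L^1(\mu)$, by uniqueness of Fourier transforms. Each function $\cos(\langle\mathbf w,\mathbf z\rangle+c)$ is a bounded pointwise limit of step functions of $\langle\mathbf w,\mathbf z\rangle$. So for each $\varepsilon>0$, some linear combination $g$ of first-layer neurons has $\mathbb E|r-g|\le\varepsilon$.

The classifier $\operatorname{sign}g$ is computed by a fixed network, and its excess error is $\frac12\mathbb E(|r|-r\operatorname{sign}g)\le\mathbb E|r-g|$. Substituting it in (2) and using the law of large numbers gives $\limsup J_N^*\le R^*+\varepsilon$. ∎

### B. Proof of Lemma 2

*Step 1: counting.* Let $S(n,M)$ be the largest number of restrictions to $M\ge n+d+1$ points of the classifiers with $|\mathcal W|\le n$. Delete the hidden neurons with zero outgoing weights. The remaining widths satisfy $n_1+\dots+n_{h-1}\le n$. If one of them is zero, then $f_{\mathcal W}\equiv0$.

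A step neuron with $k$ inputs has VC dimension $k$. By Sauer's lemma [3, Ch. 13], it has at most $(eM/k)^k$ patterns on $M$ points. The output sign is determined by two such neurons. Counting layer by layer as in [5] gives

$$
\ln S(n,M)\le h\ln(n+1)+(d+3)n\ln(eM)+\max\sum_{i=2}^{h-1}n_in_{i-1}\ln\frac{eM}{n_{i-1}}, \tag{6}
$$

where the maximum is over the widths. Take $n=\lfloor\alpha\sigma_N\rfloor$ and $M=N\lceil\ln N\rceil$. We claim that in regimes (ii)–(iv),

$$
\ln S(n,M)\le(\Gamma(\alpha)+o(1))N. \tag{7}
$$

In regime (ii) the sum in (6) is empty, and (7) follows.

In regime (iv), the terms with $n_{i-1}\le\sqrt N/\ln N$ contribute $O(n\sqrt N)=o(N)$. In the other terms, the logarithm is at most $(\frac12+o(1))\ln N$. Moreover,

$$
\sum_in_in_{i-1}\le\Big(\sum_{i\text{ odd}}n_i\Big)\Big(\sum_{i\text{ even}}n_i\Big)\le\frac{n^2}4.
$$

This gives (7).

In regime (iii), $f_{\mathcal W}$ is constant on the *cells* of the first layer, that is, on sets of points with a common firing pattern. There are at most $1+n(n+1)/2$ cells. To see this, pick a point in each cell and shift each line slightly into its open half-plane. The chosen points then lie in distinct open regions of an arrangement of at most $n$ lines. Hence $S(n,M)\le(eM)^{3n}3^{1+n(n+1)/2}$, which gives (7).

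In regime (i), assume $n_N\ge1$ and take $n=n_N$ and $M=N\lceil N/n_N\rceil$. On ordered points, $f_{\mathcal W}$ changes value at most $n$ times. So $S(n,M)\le3^{n+1}(eM/n)^n=e^{o(N)}$, and (7) holds with $\Gamma=0$.

*Step 2: symmetrization.* We use a large ghost sample, as in [22]. Fix $\varepsilon>0$ and put $\delta_N:=N/M+M^{-1/4}\to0$. Call a network of size at most $n$ *bad* if $\mathrm{KL}(\widehat Q_{\mathcal W}\|Q')>\Gamma+\varepsilon$ for every law $Q'$ with $\|Q'-Q_{\mathcal W}\|_\infty\le\delta_N$.

Add $M-N$ independent samples, and let $Q'_{\mathcal W}$ be the empirical law on all $M$ samples. For a network chosen from the first $N$ samples, Chebyshev's inequality gives $\|Q'_{\mathcal W}-Q_{\mathcal W}\|_\infty\le\delta_N$ with conditional probability at least $1/2$ when $N$ is large. Therefore

$$
\mathbb P(\text{some network is bad})\le2\,\mathbb P\big(\exists\,\mathcal W:\ |\mathcal W|\le n,\ \mathrm{KL}(\widehat Q_{\mathcal W}\|Q'_{\mathcal W})>\Gamma+\varepsilon\big).
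$$

Given the unordered $M$ samples, the first $N$ are drawn from them without replacement. With replacement, a fixed classifier would produce a given empirical law $\widehat Q$ with probability at most $\exp(-N\,\mathrm{KL}(\widehat Q\|Q'_{\mathcal W}))$ [21, Sec. 11.1]. Conditioning on no repetition multiplies this bound by at most $(1-N/M)^{-N}=e^{o(N)}$.

There are at most $(N+1)^6$ empirical laws and $S(n,M)$ restrictions. By (7), the probability above is at most $e^{-\varepsilon N+o(N)}$. So a.s. no network is bad for large $N$.

Apply this for all rational $\alpha,\varepsilon>0$. Joint lower semicontinuity of KL and continuity of $\Gamma$ give a). In regime (i), every pair of limits has $\widehat Q=Q$, which proves the last claim of the lemma.

For b), pass to a subsequence on which the three limits in a) exist. By (3), $Q(f=1)=1$. The divergence is finite, so $\widehat Q(f=1)=1$ as well. The law of large numbers gives $\widehat Q(y=-1)=p$, and hence $R_N(\mathcal W^N)\to p$. ∎

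### C. Proof of Lemma 3

For a partition $\Pi$ of the plane, set

$$
V(\Pi):=\sum_{C\in\Pi}\Big|\sum_{s\le N:\ \mathbf z_s\in C}y_s\Big|.
$$

If $\Pi$ consists of the first-layer cells of $\mathcal W$, then

$$
R_N(\mathcal W)\ge\tfrac12\big(1-V(\Pi)/N\big). \tag{8}
$$

*Step 1: one partition.* Let $\psi(\nu)$ be the mean absolute value of a sum of $\mathrm{Poi}(\nu)$ independent fair signs. This sum has characteristic function $e^{-\nu(1-\cos t)}$. From $|x|=\frac2\pi\int_0^\infty(1-\cos xt)\,t^{-2}dt$ we obtain, for $\nu>0$,

$$
\psi(\nu)=\frac2\pi\int_0^\infty\frac{1-e^{-\nu(1-\cos t)}}{t^2}\,dt<\frac2\pi\int_0^\infty\frac{1-e^{-\nu t^2/2}}{t^2}\,dt=\sqrt{\frac{2\nu}\pi}. \tag{9}
$$

The function $\psi$ is continuous and increasing, and $\psi(\nu)\le\nu$.

A label can be generated as follows. With probability $|r(\mathbf z)|$ it equals $\operatorname{sign}r(\mathbf z)$, and otherwise it is a fair sign. Passing to a Poisson sample and using the triangle inequality, we get for each fixed $\Pi$

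$$
\mathbb EV(\Pi)\le N\,\mathbb E|r|+\sum_{C\in\Pi}\psi(N\mu(C))+\sqrt N, \tag{10}
$$

where $\mu$ is the law of $\mathbf z$.

*Step 2: all arrangements.* Let $\Psi_N(n)$ be the maximum of $\sum_k\psi(\nu_k)$ over $1+n(n+1)/2$ nonnegative numbers $\nu_k$ with sum $N$. Fix an integer $A$. We claim that a.s., for all large $N$, every partition into the cells of $n\le A\sqrt N$ neurons satisfies

$$
V(\Pi)\le N\,\mathbb E|r|+\Psi_N(n)+2N^{5/6}. \tag{11}
$$

Draw a pool of $N^4$ independent points from $\mu$. Draw $N$ inputs from the pool with replacement, and label them independently according to $r$. Conditionally on no index being repeated, this is an i.i.d. sample from the original distribution. A repetition has probability at most $N^{-2}$.

By Chebyshev's inequality, the pool average of $|r|$ is within $1/N$ of $\mathbb E|r|$ except with probability $N^{-2}$. Given the pool, (10) applies with $\mu$ replaced by the empirical law of the pool. The arrangements induce only $\exp(O(\sqrt N\ln N))$ partitions of the pool. Changing one sample changes $V(\Pi)$ by at most $2$, so each $V(\Pi)$ exceeds its conditional mean by $N^{5/6}$ with probability at most $\exp(-N^{2/3}/2)$.

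A union bound shows that the failure probabilities of (11) are summable. This proves the claim, simultaneously for all integers $A$.

*Step 3: strictness.* Let $n/\sqrt N\to\alpha>0$ and put $B:=8/\alpha^2$. By (9), continuity and $\psi(\nu)\le\nu$, there is $\rho\in(0,1)$ with $\psi(\nu)\le\rho\sqrt{2\nu/\pi}$ on $[0,B]$. The Cauchy–Schwarz inequality gives

$$
\sum_k\sqrt{\nu_k}\le\Big(\frac\alpha{\sqrt2}+o(1)\Big)N,\qquad\text{while}\qquad\sum_{\nu_k>B}\sqrt{\nu_k}\le\frac N{\sqrt B}=\frac{\alpha N}{2\sqrt2}.
$$

Consequently,

$$
\limsup\frac{\Psi_N(n)}N\le\sqrt{\frac2\pi}\Big(\frac{\rho\alpha}{\sqrt2}+\frac{(1-\rho)\alpha}{2\sqrt2}\Big)=\frac{1+\rho}2\cdot\frac\alpha{\sqrt\pi}<\frac\alpha{\sqrt\pi}.
$$

Combining this with (8) and (11) proves the lemma. ∎

### D. Proof of Lemma 4

Let $p_w$ be the probability of the word $w$. Form a list $w_1,w_2,\dots$ in which each $w$ appears $\lceil bp_w\rceil$ times. Its length is between $b$ and $b+L$.

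In row $i$, assign the $b$ blocks to distinct entries of the list. First give each block a copy of its own word while copies remain. Then give the other blocks arbitrary unused entries. Let $c'_{ij}$ be the word assigned to $\Omega_{ij}$. The number of blocks in a row with word $w$ has mean $bp_w$ and variance at most $bp_w$. So the expected number of mismatches in a row is at most $\sum_w\sqrt{bp_w}\le\sqrt{bL}$.

Let $j_k(i)$ be the position assigned to entry $k$ in row $i$, and set $j_k(i):=b+1$ if that entry is unused. Entry $k$ gives the neuron

$$
\big(j-j_k(i)+w_k(t)+CG\big)_{0/1}.
$$

Here $C$ is large enough to switch the neuron off outside $\Omega$. On $\Omega$, its value is $1$ if $j>j_k(i)$, is $w_k(t)$ if $j=j_k(i)$, and is $0$ if $j<j_k(i)$. Exactly $j-1$ entries have $j_k(i)<j$, and exactly one has $j_k(i)=j$. Summing over $k$ gives the result. ∎

We will use one consequence. Suppose that $L=o(b)$ and that each block holds $\mathrm{Poi}(\ell)$ sample points, with $\ell$ bounded away from zero. By Cauchy–Schwarz, the expected number of points in mismatched blocks is at most

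$$
\big(a\sqrt{bL}\cdot ab(\ell+\ell^2)\big)^{1/2}=o(ab\ell). \tag{12}
$$

### E. Proof of Lemma 5

We use Shannon's random coding theorem for a binary source [21, Secs. 10.3.1 and 10.5] in the following form. Let a word of length $k$ have i.i.d. Bernoulli$(p)$ entries. Independently draw at least $e^{k\rho}$ codewords with i.i.d. Bernoulli$(\frac{p-D}{1-2D})$ entries, where $\rho>H(p)-H(D)$ is fixed. Then the expected Hamming distance to the nearest codeword is at most $(D+o(1))k$ as $k\to\infty$.

Take a Poisson sample and set

$$
a:=\lceil\alpha\sigma_N/2\rceil,\quad q:=\lceil\sqrt a\rceil,\quad b:=q^2,\quad T:=\lceil N^{1/8}\rceil,\quad L:=\lfloor\sqrt N/\ln N\rfloor=o(b).
$$

Use first-layer thresholds to cut the coordinates $z_1,z_2,z_3$ into $a$, $q$ and $qT$ equal intervals, respectively. Write the three interval indices as $i$, $j_2$ and $(j_3-1)T+t$, with $t\in[T]$. Put $j:=(j_2-1)q+j_3$. Every function of a single interval index lies in the span of this layer. So the layer addresses the whole cube, with $G=0$.

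Each block holds $k\sim\mathrm{Poi}(\ell)$ points, where $\ell:=N/(ab)\sim4\alpha^{-2}\ln N$. Thus $k/\ell\to1$ in mean square, and

$$
\frac{\ln L}\ell\to\frac{\alpha^2}8>H(p)-H(D).
$$

The slots of these points are independent and uniform, so they are distinct with probability $1-O(\ell^2/T)$.

Draw $L$ words in $\{0,1\}^T$ with i.i.d. Bernoulli$(\frac{p-D}{1-2D})$ entries. A word $w$ predicts the label $-1$ in slot $t$ if $w(t)=1$, and $+1$ otherwise. Apply the coding theorem to the occupied slots of a block. It shows that the best word makes at most $(D+o(1))\ell$ errors in expectation.

Fix a codebook that does at least as well as this average. Let $c_{ij}$ be its first best word for $\Omega_{ij}$. The slot and label data of different blocks are i.i.d., and hence so are the $c_{ij}$.

Now apply Lemma 4. The function $j-1=(j_2-1)q+(j_3-1)$ is a linear combination of at most $2q$ first-layer neurons, which we copy to the second layer. The output layer can then compute $\operatorname{sign}(\frac12-c'_{ij}(t))$. By (12), the expected training error is at most $D+o(1)$. The size is at most $a+b+L+O(qT)=(\alpha+o(1))\sigma_N$. ∎

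### F. Proof of Lemma 6

All limits are taken along the given subsequence.

*Regime (iv).* Since $H(\frac12)-H(\frac12-x)=2x^2+O(x^4)$, we have $(\frac12-D)/\alpha_{1/2}(D)\to\frac14$ as $D\uparrow\frac12$. As $\kappa<\frac14$, continuity gives $D<p<\frac12$ and $\alpha>\alpha_p(D)$ with $D+\kappa\alpha<p$. Lemma 5 finishes this case.

*Regime (iii).* Let $\mu$ be the law of $\mathbf z=(u+v,uv)$, where $(u,v)$ is uniform on $\{0<u<v<1\}$. It has a density. For each $x$,

$$
(xz_1-z_2-x^2)_{0/1}=\mathbf 1\{u<x<v\}. \tag{13}
$$

The boundary lines of these neurons are tangent to the parabola $4z_2=z_1^2$.

Let $\varphi_p(\nu):=\mathbb E(X_--X_+)_+$, where $X_-\sim\mathrm{Poi}(p\nu)$ and $X_+\sim\mathrm{Poi}((1-p)\nu)$ are independent. The central limit theorem and uniform integrability give $\varphi_{1/2}(\nu)/\sqrt{2\nu}\to1/(2\sqrt\pi)$ as $\nu\to\infty$. So we can choose, in this order, $\nu$, then $p<\frac12$, then integers $K$ and $T$, such that

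$$
(1-1/K)\,\varphi_p(\nu)>\kappa\,(1+K/T)\sqrt{2\nu}. \tag{14}
$$

Take a Poisson sample. Let $n\sim\sqrt{2N/\nu}$ be a multiple of $KT$, and use the neurons (13) with $x=k/n$, $k\in[n-1]$. Put $i:=\lceil nu\rceil$ and $i':=\lceil nv\rceil$. Almost surely, neuron $k$ fires exactly when $i\le k<i'$. Hence the span of the layer contains $\Phi(i')-\Phi(i)$ for every function $\Phi$ on $[n]$. Each cell with $i<i'$ holds a Poisson number of points with mean $2N/n^2\to\nu$.

Split $[n]$ into $K$ equal intervals. For each pair $I<I'$ of them, let $\Omega:=\{i\in I,\ i'\in I'\}$. Its rows are the $a=n/K$ values of $i$. Split $I'$ into $b=n/(KT)$ groups of $T$ indices. Let $j$ be the group of $i'$, and let $t$ be its place in that group.

Since $I$ and $I'$ are disjoint, all functions of $i$ and all functions of $i'$ are available on $\Omega$. We may take $G=\Phi(i')-\Phi(i)-2$ with $\Phi=\mathbf 1_{I'}-\mathbf 1_I$. So the layer addresses $\Omega$.

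Let $c_{ij}(t)=1$ if the label $-1$ has a strict majority in the corresponding cell, and $c_{ij}(t)=0$ otherwise. These words are i.i.d. Apply Lemma 4 with $L=2^T$. To subtract $j-1$ on $\Omega$, use the neurons $(j-k+CG)_{0/1}$, $k\in[b-1]$, with $C$ large.

Summing over the disjoint regions, the network outputs $\operatorname{sign}(\frac12-c'_{ij}(t))$ on each region and $+1$ elsewhere. Its size is at most

$$
n+\tbinom K2(2b+2^T)+O(1)\le(1+K/T)\,n+O(1).
$$

The regions contain $(1-1/K)n^2/2\sim(1-1/K)N/\nu$ cells. In each cell, a majority vote saves $\varphi_p(\nu)+o(1)$ errors in expectation compared with the constant $+1$. By (12) and (14),

$$
\limsup\mathbb EJ_N^*\le p-(1-1/K)\frac{\varphi_p(\nu)}\nu+\kappa(1+K/T)\sqrt{\frac2\nu}<p.
$$

*Regime (ii).* Choose $p<\frac12$ so that $\beta:=\ln\frac{1-p}p$ satisfies $16\kappa\beta<1$. Take a Poisson sample from $\mathsf P_p$, and set

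$$
m:=\Big\lceil\frac{4(1-2p)\beta N}{\ln N}\Big\rceil,\quad\ell:=\frac Nm,\quad k_-:=\lfloor(1-p)\ell\rfloor,\quad k_+:=\lfloor p\ell\rfloor.
$$

Call a set of measure $1/m$ *selected* if it holds exactly $k_-$ negative and $k_+$ positive labels. By Stirling's formula, this has probability

$$
\omega=\exp\big(-(1-2p)\beta\ell+O(\ln\ell)\big)=N^{-1/4+o(1)}.
$$

Fix $\theta>0$ and put $K:=\lceil\theta/\omega\rceil$. For $g\in[K]$ and $j\in[m]$, define the band

$$
B_{gj}:=\Big\{\mathbf z\in[0,1]^d:\ z_1+\frac gKz_2\in\Big(\frac{j-1}m,\frac jm\Big]\ \ (\mathrm{mod}\ 1)\Big\}.
$$

For each direction $g$, the bands partition the cube into sets of measure $1/m$. Up to a null set, a band is a union of at most two strips. So its indicator is a linear combination of four neurons.

Two bands with directions $g\ne g'$ can meet at height $z_2$ only if $(g-g')z_2/K$ lies in a certain arc of length $2/m$ modulo $1$. These heights have measure at most $2K/m$, so the intersection has measure at most $2K/m^2$. Its mean number of sample points is therefore at most

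$$
\varepsilon:=2KN/m^2=N^{-3/4+o(1)},\qquad\text{and}\qquad K^2\varepsilon\to0. \tag{15}
$$

Let $Z$ be the number of selected bands, so that $\mathbb EZ=Km\omega\sim\theta N/\ell$. Let $M(\mathbf z)$ be the number of selected bands containing $\mathbf z$. The classifier $\operatorname{sign}(\frac12-M)$ has size at most $4Z+O(1)$. Compared with the constant $+1$, it saves at least

$$
(k_--k_+)Z-\sum_{s:\ y_s=-1}\binom{M(\mathbf z_s)}2 \tag{16}
$$

errors, because $M-\binom M2\le\mathbf 1\{M\ge1\}\le M$.

We bound the last sum by the Mecke equation [23, Ch. 4]. It says that the expectation of a sum over the points of a Poisson process equals the integral, against the intensity, of the expected summand after that point is added.

Add a negative point at $\mathbf z$. A band through $\mathbf z$ is then selected with probability $\omega'=\omega k_-/(p\ell)\le\omega/p$. For two bands through $\mathbf z$, these events are independent given that the intersection holds no other point. So both bands are selected with probability at most $e^\varepsilon\omega'^2+\varepsilon$. By (15), the sum in (16) has mean at most

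$$
pN\,\frac{K^2}2\,\big(e^\varepsilon\omega'^2+\varepsilon\big)\le\Big(\frac{\theta^2}{2p}+o(1)\Big)N.
$$

Finally, $4\lambda_N\mathbb EZ\to16\kappa\beta\theta(1-2p)$. Altogether,

$$
\limsup\mathbb EJ_N^*\le p-\theta(1-2p)(1-16\kappa\beta)+\frac{\theta^2}{2p}.
$$

This is less than $p$ for small $\theta$. ∎

### G. Proof of Theorem 1

**a)** By Lemma 1, a.s. every solution sequence satisfies

$$
\limsup\big(R_N(\mathcal W^N)+\lambda_N|\mathcal W^N|\big)\le R^*. \tag{17}
$$

In particular, $|\mathcal W^N|\le1/\lambda_N$ for large $N$. In regimes (i) and (ii) this bound is $o(\sigma_N)$. Lemma 2 then gives $R(\mathcal W^N)-R_N(\mathcal W^N)\to0$, and consistency follows from (17).

In regimes (iii) and (iv), $|\mathcal W^N|/\sigma_N$ is bounded. It suffices to consider a subsequence on which the limits $\alpha$, $\widehat Q$ and $Q$ exist. By (4) and (17),

$$
\lim R_N(\mathcal W^N)+\kappa^*\alpha\le R^*.
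$$

In regime (iii), Lemma 3 forces $\alpha=0$. Then $\widehat Q=Q$ by Lemma 2, and so $\lim R(\mathcal W^N)\le R^*$.

In regime (iv), the loss takes values in $[0,1]$. Pinsker's inequality and Lemma 2 give

$$
\lim R(\mathcal W^N)\le\lim R_N(\mathcal W^N)+\sqrt{\mathrm{KL}(\widehat Q\|Q)/2}\le\lim R_N(\mathcal W^N)+\frac\alpha4\le R^*.
$$

**b)** We work along the given subsequence. In regimes (ii)–(iv), take the distribution from Lemma 6. By Lemma 1, $\limsup J_N^*<p$ a.s. Every solution sequence therefore has $|\mathcal W^N|=O(\sigma_N)$ and $\limsup R_N(\mathcal W^N)<p$. Lemma 2 b) gives $\liminf R(\mathcal W^N)>p$.

In regime (i), take $\mathsf P_p$ with any $p\in(0,\frac12)$ and sort the sample. The expected number of maximal runs of exactly $k$ negative labels is asymptotic to $N(1-p)^2p^k$. Correcting one run costs two neurons. Correct the runs with $k>2\kappa$. By Lemma 1, a.s.

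$$
\limsup J_N^*\le p-\sum_{k\ge1}(1-p)^2p^k(k-2\kappa)_+<p-p(1-2\kappa)_+. \tag{18}
$$

The strict inequality holds because $\sum_kk(1-p)^2p^k=p$ and $(k-2\kappa)_+\ge k(1-2\kappa)_+$, strictly so for large $k$.

Suppose that a solution sequence has $R(\mathcal W^N)\to p$ along a further subsequence. By (3), the set $A_N:=\{z\in[0,1]:f_{\mathcal W^N}(z)\ne1\}$ has measure tending to zero. If it has $m$ components, then $|\mathcal W^N|\ge2m-2$.

For fixed $\delta>0$, the expected number of gaps shorter than $\delta/N$ between consecutive sample points is at most $\delta N$. By McDiarmid's inequality, their number is a.s. at most $(\delta+o(1))N$, simultaneously for all rational $\delta$. At most $N\mu(A_N)/\delta=o(N)$ of the other gaps lie inside $A_N$. Letting $\delta\downarrow0$, we see that $A_N$ contains at most $m+o(N)$ sample points.

Let $u$ be the number of negative labels in $A_N$. Then $u\le m+o(N)$ and $u\le pN+o(N)$. Therefore

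$$
J_N(\mathcal W^N)\ge p-\frac uN+\frac{2\kappa u}N-o(1)\ge p-p(1-2\kappa)_+-o(1),
$$

which contradicts (18).

**c)** First suppose that $\lambda_N\ge\lambda>0$ along a subsequence. By (2), solution sequences eventually have size at most $n:=\lceil1/\lambda\rceil$ along it. Put equal mass on $n+2$ collinear points with alternating deterministic labels. A network of size at most $n$ gives the same value to two neighboring points. So its test error is at least $1/(n+2)$, while $R^*=0$.

Now suppose that $\lambda_N\sigma_N\to0$ along a subsequence. Consider any random networks with $\mathbb E|\mathcal W^N|=O(\sigma_N)$ and $\mathbb ER_N(\mathcal W^N)\to0$. After rescaling, their objective values tend to zero a.s. along a further deterministic subsequence. Filling in near-minimizers at the other indices gives a solution sequence.

In regime (iv), take $\mathsf P_{1/4}$ and the networks of Lemma 5 with $D=0$. By Lemma 2 b), their test errors do not tend to $R^*$.

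In the other regimes take $\mathsf P_0$, for which all labels are $+1$ and $R^*=0$. By the reverse Fatou lemma, it suffices to find networks as above with $\liminf\mathbb ER(\mathcal W^N)>0$.

- In regime (i), output $+1$ on intervals of total length at most $\frac12$ around the sample points, and $-1$ elsewhere. The size is at most $2N+O(1)$.
- In regime (ii), take a Poisson sample and the bands of Appendix F with $m=\lceil4N/\ln N\rceil$, $\omega=e^{-N/m}$ and $K=\lceil1/\omega\rceil$. Estimate (15) still holds. Output $-1$ exactly on the union of the empty bands. The expected size is $O(m)$. By Bonferroni's inequality, a fixed point is covered with probability at least $K\omega-\frac12K^2\omega^2e^\varepsilon\to\frac12$.
- In regime (iii), use an $n\times n$ grid with $n=\lceil\sqrt N\rceil$. One second-layer neuron per row can fire exactly on the empty cells of that row. Output $-1$ exactly on the empty cells. The size is $O(n)$, and the expected test error tends to $1/e$.

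Every sequence violating (4) falls under b) or c), so the equivalence follows. ∎

### H. Proof of Theorem 2

Lemmas 1 and 5 give $\limsup J_N^*\le J(\kappa)\le p$ a.s. Take a solution sequence and a subsequence on which $\alpha$, $\widehat Q$ and $Q$ exist. Let $D:=\lim R_N(\mathcal W^N)$. Along this subsequence,

$$
\lim J_N^*=D+\kappa\alpha\le J(\kappa),\qquad\text{so}\quad D\le p. \tag{19}
$$

Let $\widehat q$ and $q$ be the laws of the prediction $f$ under $\widehat Q$ and $Q$. Under both $\widehat Q$ and $Q$, the label is $-1$ with probability $p$. Under $Q$, the label and the prediction are independent. Hence

$$
\mathrm{KL}(\widehat Q\|Q)=H(p)-H_{\widehat Q}(y\mid f)+\mathrm{KL}(\widehat q\|q),
$$

where $H_{\widehat Q}(y\mid f)$ is the conditional entropy.

Put $e_v:=\widehat Q(y\ne v\mid f=v)$ for $v=\pm1$, and $e_0:=\frac12$. Then $D=\sum_v\widehat q_ve_v$. By concavity,

$$
H_{\widehat Q}(y\mid f)\le\sum_v\widehat q_vH(e_v)\le H(D). \tag{20}
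$$

Lemma 2 now gives

$$
\alpha^2/8\ge\mathrm{KL}(\widehat Q\|Q)\ge H(p)-H(D)+\mathrm{KL}(\widehat q\|q).
$$

Thus $\alpha\ge\alpha_p(D)$, and so $D+\kappa\alpha\ge J(\kappa)$. Comparing with (19), we find that $D$ is a minimizer, $\alpha=\alpha_p(D)$, $\widehat q=q$, and (20) holds with equality. This proves a) and identifies the first two coordinates in b).

By strict concavity, $e_v=D$ whenever $\widehat q_v>0$. Since $D<\frac12$, we get $\widehat q_0=0$. Then $p=\widehat q_1D+\widehat q_{-1}(1-D)$, so

$$
q_{-1}=\widehat q_{-1}=\frac{p-D}{1-2D}.
$$

Formula (3) gives the third coordinate in b).

For c), if $\kappa>\kappa_p$, then $D+\kappa\alpha_p(D)>p$ for every $D<p$. If $\kappa<\kappa_p$, then $J(\kappa)<p$. In that case, concavity of $H$ shows that every minimizer satisfies

$$
p-D>\kappa\,\alpha_p(D)\ge\kappa\sqrt{8H'(p)(p-D)}.
$$

Squaring and using $H'(p)=\ln\frac{1-p}p$ completes the proof. ∎
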